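# Weighted Low Rank Approximation Without Sketching

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given $n\times n$ matrices $A$ and $W$, weighted low rank approximation asks for a matrix $\widehat A$ of rank at most $k$ that minimizes $\sum_{i,j}W_{i,j}^2(A_{i,j}-\widehat A_{i,j})^2$. Razenshteyn, Song and Woodruff (STOC 2016) showed that if $W$ has rank $r$, then a randomized algorithm finds a $(1+\varepsilon)$-approximation in time $n^{O(k^2r/\varepsilon)}$.

We give a short proof of this theorem, with a deterministic algorithm. The algorithm tries every choice of $O(kr/\varepsilon)$ rows and columns, and lets a polynomial system solver guess the two factors there. Least squares supplies the factors everywhere. Apart from the solver, which the original proof also needs, the argument is elementary. It uses no random matrix theory, no perturbation of the optimal solution, and no bound on the norm of that solution.

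**Keywords:** linear algebra, weighted low rank approximation, row selection, derandomization

## 1. INTRODUCTION

The best rank-$k$ approximation of a matrix in the Frobenius norm can be read off from its singular value decomposition. When some entries matter more than others, the natural objective becomes

$$\mathrm{cost}(U,V)=\|W\circ(UV-A)\|_F^2,\qquad U\in\mathbb R^{n\times k},\ V\in\mathbb R^{k\times n},$$

where $W$ is a matrix of weights and $\circ$ is the entrywise product. Let $\mathrm{OPT}$ be the infimum of the cost. The weighted problem is NP-hard already for $k=1$ [10]. The main theorem of Razenshteyn, Song and Woodruff [15, Theorem 1.1] is an approximation scheme for weight matrices of small rank.

Their proof, by the "guess the sketch" method, has four stages.

1. One Gaussian sketch is shown to serve many regression problems at once. This uses subspace embeddings, approximate matrix products, and tail bounds for condition numbers.
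2. The optimum is perturbed so that the sketched problems have predictable ranks. A polynomial system solver then gives an algorithm with additive error.
3. The additive error is removed. This requires discretizing the Gaussians, restricting the norm of the solution, and two applications of a lower bound on polynomial minima over compact sets [12].
4. The factors are extracted by a binary search for each entry.

The first stage can be shortened using the mean of an inverse Wishart matrix (see, e.g., [11]), but the other three remain. Later algorithms for regularized [3], $\ell_p$ [2] and more structured [14] versions of the problem also guess a sketch. Woodruff and Yasuda [18] give a much simpler algorithm for a relaxation in which the output need not have low rank. This leaves the question:

- *Is there a direct proof of the theorem of [15], with the same rank, approximation factor and running time?*

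### 1.1 Our Results

We give such a proof. In [15] the input entries are multiples of $\delta$ bounded by $\Delta$. After rescaling they are integers of $L=O(\log(2\Delta/\delta))$ bits.

**THEOREM 1.1.** *Let $A$ and $W$ be $n\times n$ matrices of $L$-bit integers, let $r=\mathrm{rank}(W)\ge1$, and let $1\le k\le n$ and $0<\varepsilon<1$. A deterministic algorithm running in time $n^{O(k^2r/\varepsilon)}\,\mathrm{poly}(L)$ outputs $U\in\mathbb R^{n\times k}$ and $V\in\mathbb R^{k\times n}$, with real algebraic entries, such that*

$$\|W\circ(UV-A)\|_F^2\le(1+\varepsilon)\,\mathrm{OPT}.$$

*The only exception is when $\mathrm{OPT}=0$ and the infimum is not attained. Then no such pair exists, and the algorithm reports this.*

If $\mathrm{OPT}>0$, the output can be made rational (Section 6). The factor $\mathrm{poly}(L)$ is also present in the formal statement in [15, Theorem 5.1]. That statement compares only with solutions satisfying $\|UV\|_F^2\le(\Delta/\delta)^{\mathrm{poly}(n)}$, whereas Theorem 1.1 compares with all solutions. We do not revisit the other results of [15], such as the faster algorithm for few distinct columns or the hardness theorem.

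### 1.2 Our Techniques

We keep the outer plan of [15]: express both factors in few unknowns using Cramer's rule, and call a solver. Two short arguments replace the rest.

**Guessing Rows.** Fix $U$. The columns of all the matrices $W\circ(UV)$ lie in one subspace of dimension $d\le kr$, a standard fact that also underlies [18]. We show that a good $V$ can therefore be fitted from $O(d/\varepsilon)$ reweighted rows. Each such row costs $k+1$ unknowns, for a total of $O(k^2r/\varepsilon)$. We enumerate the rows and the solver finds their weights, so only their existence matters. There is no failure probability and nothing to discretize.

That $O(d/\varepsilon)$ rows suffice for least squares is known; see Chen and Price [8], and the earlier coresets of Boutsidis, Drineas and Magdon-Ismail [7]. We prove the variant we need from scratch, with a single potential function. Its moving barrier comes from Batson, Spielman and Srivastava [6], and the choice of a row by its resolvent score follows [1, 13]. The variance computation is Maurey's. Determinants also appear in a recent proof of spectral sparsification by Reis and Rothvoss [16].

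**Dealing with Singular Systems.** There are $2n$ regression problems. Any of them may be singular, and trying all combinations of ranks takes exponential time. This is what leads to the perturbation and the additive error in [15].

We add the same ridge term $\lambda$ to all the problems and let $\lambda\to0$. The limiting cost is a ratio of two coefficients of explicit polynomials, and a *single* integer $m\le4nk$ says which two. The formula is exact, so the solver can minimize the cost directly. Cramer's rule with a ridge term appears in [3], where $\lambda$ is a fixed part of the objective. Obtaining a pseudoinverse from the last nonzero coefficient of a characteristic polynomial is classical [9].

## 2. PRELIMINARIES

**Notation.** For a matrix $B$, we write $B^i$ for its $i$-th row and $B_j$ for its $j$-th column. Vectors carry the Euclidean norm and matrices the Frobenius inner product. We write $H\succeq I$ if $H-I$ is positive semidefinite. We may assume that $n\ge2$ and that $1/\varepsilon$ is an integer.

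We use the following general theorem, together with polynomial-time root isolation and sign evaluation for univariate integer polynomials [5, Chapter 10].

**THEOREM 2.1** ([17, 4]; see [5, Chapters 13 and 14]). *Let $T\subseteq\mathbb R^\nu$ be defined by a quantifier-free formula with at most $D\ge2$ polynomial equations and inequalities, each of degree at most $D$ and with integer coefficients of at most $h$ bits. In deterministic time $D^{O(\nu)}\mathrm{poly}(h)$ one can:*

*(a) compute a quantifier-free formula for the projection of $T$ onto its last coordinate;*

*(b) decide whether $T$ is empty and, if it is not, output a point of $T$. Its coordinates are given as rational functions over $\mathbb Q$ of one real algebraic number $\theta$, specified by a polynomial and an isolating interval.*

The proof in [15] uses the decision version of this theorem. Some such tool is inherent, since an algorithm with relative error solves exact matrix completion, which is as hard as solving real polynomial equations [19, Theorem 7]. Applied directly to the entries of $U$ and $V$, however, Theorem 2.1 takes time exponential in $nk$. The task is to reduce the number of unknowns.

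## 3. MULTIPLE REGRESSION FROM FEW ROWS

**THEOREM 3.1.** *Let $\mathcal B$ be a linear space of $n\times n$ matrices, all of whose columns lie in one subspace of dimension $d\ge1$. Let $M\in\mathbb R^{n\times n}$, let $0<\varepsilon<1$, and let $t\ge36d/\varepsilon$ be an integer. There are weights $s_1,\dots,s_n\ge0$, at most $t$ of them nonzero, such that every minimizer $\widehat B$ of $\sum_is_i\|B^i-M^i\|^2$ over $B\in\mathcal B$ satisfies*

$$\|\widehat B-M\|_F^2\le(1+\varepsilon)\min_{B\in\mathcal B}\|B-M\|_F^2.$$

The weights must keep the objective strongly convex while keeping its gradient small at the true optimum. The next lemma provides both properties.

**LEMMA 3.2.** *Let $z_1,\dots,z_n\in\mathbb R^d$ satisfy $\sum_iz_iz_i^\top=I$, and let $g_1,\dots,g_n$ be vectors in a Euclidean space with $\sum_ig_i=0$. For every integer $t\ge36d$ there are weights $s_i\ge0$, at most $t$ of them nonzero, such that*

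$$\sum_is_iz_iz_i^\top\succeq I\qquad\text{and}\qquad\Big\|\sum_is_ig_i\Big\|\le\frac6{\sqrt t}\sum_i\|g_i\|.$$

PROOF. Scale the $g_i$ so that the numbers $b_i=\|g_i\|$ sum to $1$. (If all $g_i$ vanish, the second conclusion is automatic, and we take $b_i=1/n$.) For weights $s$, write $H=\sum_is_iz_iz_i^\top$ and $g=\sum_is_ig_i$. For $\ell<\lambda_{\min}(H)$, define

$$\Phi(s,\ell)=\ell+\ln\det\frac{H-\ell I}{4d}-\frac{\operatorname{tr}H}{4d}-\frac{\|g\|^2}{16}.$$

We claim that $\Phi$ can always be raised by at least $1/8$ by moving $\ell$ and increasing one weight.

First move $\ell$ to a maximizer of $\Phi(s,\cdot)$. One exists because $\Phi\to-\infty$ at both ends of the range of $\ell$. The derivative vanishes there, so $\operatorname{tr}(H-\ell I)^{-1}=1$. Hence the nonnegative numbers $a_i=z_i^\top(H-\ell I)^{-1}z_i$ sum to $1$.

Now choose $i$ with probability $p_i=(a_i+b_i)/2$ and add $1/p_i$ to $s_i$. Indices with $p_i=0$ have $z_i=0$ and $g_i=0$, and can be ignored. The terms of $\Phi$ change as follows.

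- The log-determinant grows by $\ln(1+a_i/p_i)\ge a_i/(2p_i)$, since $0\le a_i/p_i\le2$. Its expected growth is at least $1/2$.
- The expected growth of $\operatorname{tr}H$ is $\sum_i\|z_i\|^2=d$.
- The expected growth of $\|g\|^2$ is $2\langle g,\sum_ig_i\rangle+\sum_i\|g_i\|^2/p_i\le2$, since $p_i\ge\|g_i\|/2$.

So the expected gain in $\Phi$ is at least $\frac12-\frac14-\frac2{16}=\frac18$. Some $i$ achieves this gain, which proves the claim.

Start at $s=0$ and $\ell=-d$, where $\Phi=-d-d\ln4$, and take $t$ such steps. Every positive definite $d\times d$ matrix $Y$ satisfies $\ln\det Y\le\operatorname{tr}Y-d$. So at the end

$$\frac t8-d-d\ln4\ \le\ \Phi(s,\ell)\ \le\ \frac{3\ell}4-d-\frac{\|g\|^2}{16}.$$

As $d\ln4\le t/16$, this gives $12\ell\ge t+\|g\|^2\ge2\sqrt t\,\|g\|$, and in particular $\ell>0$. Since $H\succeq\ell I$, the weights $s_i/\ell$ have both properties. □

PROOF OF THEOREM 3.1. Let $B^*$ be the orthogonal projection of $M$ onto $\mathcal B$, and let $E=M-B^*$. Let the columns of $Z\in\mathbb R^{n\times d}$ be an orthonormal basis of the given subspace. Its rows $z_i^\top$ satisfy $\sum_iz_iz_i^\top=I$. Every $B\in\mathcal B$ can be written as $ZY$, with $\|Y\|_F=\|B\|_F$ and $B^i=z_i^\top Y$.

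Define $g_i\in\mathcal B$ by requiring $\langle g_i,B\rangle=\langle E^i,B^i\rangle$ for all $B\in\mathcal B$. Then $\sum_ig_i=0$, because $E\perp\mathcal B$. Also $\|B^i\|\le\|z_i\|\|B\|_F$, so $\|g_i\|\le\|z_i\|\|E^i\|$. By Cauchy–Schwarz, $\sum_i\|g_i\|\le\sqrt d\,\|E\|_F$.

Take the weights from Lemma 3.2, and write a minimizer as $\widehat B=B^*+B$, with $B=ZY$. At $\widehat B$ the weighted objective has derivative zero in the direction $B$, that is, $\sum_is_i\langle B^i-E^i,B^i\rangle=0$. Therefore

$$\|B\|_F^2\le\sum_is_i\|z_i^\top Y\|^2=\sum_is_i\langle E^i,B^i\rangle=\Big\langle\sum_is_ig_i,\,B\Big\rangle\le6\sqrt{d/t}\;\|E\|_F\|B\|_F.$$

Thus $\|B\|_F^2\le\varepsilon\|E\|_F^2$, and $\|\widehat B-M\|_F^2=\|B\|_F^2+\|E\|_F^2\le(1+\varepsilon)\|E\|_F^2$. □

## 4. GUESSING ROWS AND COLUMNS

Put $t=36kr/\varepsilon$, and fix sets $R,C\subseteq[n]$ of size $\min(t,n)$. Create unknowns $\sigma_i\in\mathbb R$ and $y_i\in\mathbb R^k$ for each $i\in R$, and $\sigma'_j\in\mathbb R$ and $y'_j\in\mathbb R^k$ for each $j\in C$. Collect them in a vector $x$, which has $O(k^2r/\varepsilon)$ coordinates.

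Define all columns of $\widehat V(x)$ and all rows of $\widehat U(x)$ by

$$\begin{aligned}
\widehat V_j&=\operatorname*{argmin}_{v\in\mathbb R^k}\ \sum_{i\in R}W_{i,j}^2\big(\langle y_i,v\rangle-\sigma_iA_{i,j}\big)^2 &&(j\in[n]),\\
\widehat U^i&=\operatorname*{argmin}_{u\in\mathbb R^k}\ \sum_{j\in C}W_{i,j}^2\big(\langle y'_j,u\rangle-\sigma'_jA_{i,j}\big)^2 &&(i\in[n]),
\end{aligned}\tag{1}$$

always taking the minimizer of least norm. Let $f_{R,C}(x)=\mathrm{cost}(\widehat U(x),\widehat V(x))$.

**Near-optimality.** Restricting to these solutions loses little.

**LEMMA 4.1.** *For all $U,V$ there are $R$, $C$ and $x$ with $f_{R,C}(x)\le(1+\varepsilon)^2\,\mathrm{cost}(U,V)$.*

PROOF. Let $\mathcal B=\{W\circ(UV'):V'\in\mathbb R^{k\times n}\}$ and $M=W\circ A$. Every column of a matrix in $\mathcal B$ lies in the span of the $kr$ vectors $w\circ u$, where $w$ runs over a basis of the column space of $W$ and $u$ runs over the columns of $U$. So Theorem 3.1 applies with $d=\min(kr,n)$.

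Choose $R$ to contain the support of the resulting weights $s$, and set $\sigma_i=\sqrt{s_i}$ and $y_i=\sqrt{s_i}\,(U^i)^\top$. By (1), the matrix $W\circ(U\widehat V)$ minimizes $\sum_is_i\|B^i-M^i\|^2$ over $\mathcal B$. Hence $\mathrm{cost}(U,\widehat V)\le(1+\varepsilon)\,\mathrm{cost}(U,V)$.

Now hold $\widehat V$ fixed and apply the same argument to the transposed problem. It chooses $C$, $\sigma'$ and $y'$, on which $\widehat V$ does not depend, and gives $\mathrm{cost}(\widehat U,\widehat V)\le(1+\varepsilon)\,\mathrm{cost}(U,\widehat V)$. □

**An Exact Formula.** Next we describe $f_{R,C}$ to the solver, with no assumption on the ranks of the systems in (1).

**LEMMA 4.2.** *The relation $c=f_{R,C}(x)$ is expressed by a quantifier-free formula in $(x,c)$ with $n^{O(1)}$ polynomial conditions, of degree $n^{O(1)}$ and with coefficients of $\mathrm{poly}(n,L)$ bits. The formula can be constructed in time $n^{O(k^2r/\varepsilon)}\mathrm{poly}(L)$.*

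PROOF. Each of the $2n$ problems in (1) has the form $\min_v\|Xv-b\|^2$, where the entries of $X$ and $b$ are integer linear forms in $x$. By the singular value decomposition, its least-norm solution is the limit as $\lambda\downarrow0$ of

$$(X^\top X+\lambda I)^{-1}X^\top b=\frac{\operatorname{adj}(X^\top X+\lambda I)\,X^\top b}{\det(X^\top X+\lambda I)}.\tag{2}$$

The numerator and denominator have degree at most $2k$ in $(x,\lambda)$. The denominator is monic of degree $k$ in $\lambda$, and is positive for $\lambda>0$.

Assemble the vectors (2) into factors $\widehat U_\lambda$ and $\widehat V_\lambda$, and let $q$ be the product of the $2n$ denominators. Entry $(i,j)$ of $\widehat U_\lambda\widehat V_\lambda$ involves only the denominators of row $i$ and column $j$. So

$$P=\|W\circ(q\,\widehat U_\lambda\widehat V_\lambda-qA)\|_F^2\qquad\text{and}\qquad Q=q^2$$

are integer polynomials in $(x,\lambda)$ of degree at most $8nk$. Since the cost is continuous in the factors, $P/Q\to f_{R,C}(x)$ as $\lambda\downarrow0$, for every $x$.

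Write $P=\sum_mP_m(x)\lambda^m$ and $Q=\sum_mQ_m(x)\lambda^m$, and note that $Q_{4nk}=1$. Given $x$, let $m$ be the least index with $Q_m(x)\ne0$. Then

$$P/\lambda^m=(P/Q)\,(Q/\lambda^m)\ \longrightarrow\ f_{R,C}(x)\,Q_m(x).$$

Since $P$ is a polynomial in $\lambda$, this finite limit must equal $P_m(x)$. Thus $c=f_{R,C}(x)$ if and only if

$$\bigvee_{m=0}^{4nk}\Big[\,Q_0(x)=\dots=Q_{m-1}(x)=0\ \wedge\ Q_m(x)\ne0\ \wedge\ P_m(x)=c\,Q_m(x)\,\Big].\tag{3}$$

To construct (3), expand everything into monomials. A determinant has $k!\le n^k$ terms, and every polynomial that occurs has $n^{O(k^2r/\varepsilon)}$ monomials. The sum of the absolute values of the coefficients is submultiplicative, so all coefficients have $O(nk(L+\log n))$ bits. □

## 5. MULTIPLICATIVE APPROXIMATION

We now prove Theorem 1.1. The algorithm has three steps.

1. Compute $w=\min_{R,C}\inf_xf_{R,C}(x)$.
2. If $w=0$, set $\Lambda=0$. Otherwise choose a rational $\Lambda$ with $w<\Lambda\le(1+\varepsilon)w$.
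3. For each pair $R,C$, look for an $x$ with $f_{R,C}(x)\le\Lambda$. Return $\widehat U(x),\widehat V(x)$ for the first one found. If there is none, report that no solution exists.

**Correctness.** Every value of $f_{R,C}$ is the cost of an actual solution. With Lemma 4.1, this gives

$$\mathrm{OPT}\le w\le(1+\varepsilon)^2\,\mathrm{OPT}.$$

So any returned pair has cost at most $\Lambda\le(1+\varepsilon)^3\,\mathrm{OPT}$. If $\mathrm{OPT}>0$, then $\Lambda>w$ and Step 3 succeeds. If some pair has cost zero, then Lemma 4.1 gives a zero of some $f_{R,C}$, and Step 3 again succeeds. The remaining case is the exception in the theorem. Running the algorithm with $\varepsilon/8$ in place of $\varepsilon$ gives the stated guarantee.

**Running Time.** There are at most $n^{2t}$ pairs $R,C$. For each pair, Theorem 2.1(a) applied to (3) describes the set of values of $f_{R,C}$ by signs of univariate integer polynomials. The total time, and hence the total length of these descriptions, is at most some $N=n^{O(k^2r/\varepsilon)}\mathrm{poly}(L)$.

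Each set of values is a nonempty subset of $[0,\infty)$. Its infimum is a boundary point, and is therefore a root of one of the nonzero polynomials describing it. By Cauchy's bound, nonzero roots have absolute value between $2^{-O(N)}$ and $2^{O(N)}$. So root isolation carries out Steps 1 and 2 in time $\mathrm{poly}(N)$. The search in Step 3 is Theorem 2.1(b), applied to (3) together with $c\le\Lambda$. It remains to write down the factors.

## 6. RECOVERING THE FACTORS

Step 3 gives $x$ in terms of one algebraic number $\theta$. Each entry of $\widehat U(x)$ and $\widehat V(x)$ is the limit of a coordinate of (2). As in Lemma 4.2, this limit is the ratio of the coefficients of $\lambda^m$ in the numerator and denominator, where $m$ is least such that the latter coefficient is nonzero. We find $m$ by evaluating signs at $\theta$. This expresses every entry as a rational function of $\theta$ in time $\mathrm{poly}(N)$, and completes the proof of Theorem 1.1. □

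**Rational Output.** The entries just computed have absolute value at most $2^{\mathrm{poly}(N)}$, and the cost is a polynomial of degree four in them. So, for $0<\tau<1$, rounding them to $\mathrm{poly}(N)+\log_2(1/\tau)$ bits changes the cost by at most $\tau$.

If $\mathrm{OPT}>0$, take $\tau=\min(\varepsilon\Lambda,1/2)$. This gives rational factors of cost at most $(1+\varepsilon)^4\,\mathrm{OPT}$, which suffices because $(1+\varepsilon/8)^4\le1+\varepsilon$. If $\mathrm{OPT}=0$, attained or not, run Step 3 with $\Lambda=\tau$ for any rational $\tau\in(0,1)$ and round. This gives rational factors of cost at most $2\tau$, with an extra factor of $\mathrm{poly}(\log(2/\tau))$ in the running time.
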